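# The price of continuity for the closest stable non-negative matrix

Claude

*Autonomous unpublished manuscript*

**Abstract**

Nesterov and Protasov showed how to compute a closest Schur stable non-negative matrix in three polyhedral norms. We ask what factor in the distance must be lost if the answer has to depend continuously on the given non-negative $n\times n$ matrix. In the operator $\ell_1$- and $\ell_\infty$-norms, every factor $1+\varepsilon$ is achievable, although for $n\ge3$ no exact solution is continuous. In the Frobenius norm, the infimum of the achievable factors is exactly $\sqrt n$. In the operator $\ell_p$-norm with $1<p<\infty$, including the spectral norm, it grows at least as a power of $\log n$. For matrices at distance at least one from the stable set, we show that a factor $n^{o(1)}$ suffices in these operator norms. For the same matrices, this determines the best factor in every normalized unitarily invariant norm up to $n^{o(1)}$. Non-negativity is essential: for arbitrary real or complex matrices of order $n\ge3$, no continuous rule achieves any finite factor.

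**Keywords:** non-negative matrices, Schur stability, matrix nearness, continuous selection, fixed point theorems, feedback arc sets

**AMS 2020** *subject classification: 15B48, 15A60, 41A65, 54C65, 90C26*

## 1 Introduction

We study how a stable approximation of a non-negative matrix $A$ can depend on $A$. Let
$$\mathcal S_n=\{X\in\mathbb R_+^{n\times n}:\ \rho(X)\le1\},\qquad \tau(A)=\min_{X\in\mathcal S_n}\|A-X\|,$$
where $\rho$ is the spectral radius. We call matrices with $\rho\le 1$ *stable*; in [13] they are called weakly stable. Although $\mathcal S_n$ is not convex, Nesterov and Protasov [13] found the global minimum in the max-norm and in the operator $\ell_1$- and $\ell_\infty$-norms. Their solution in the max-norm has entries $\max\{0,A_{ij}-\tau(A)\}$, so it is a continuous function of $A$. What remains of this property in other norms?

**Definition 1.** *A stabilizer is a continuous map $P:\mathbb R_+^{n\times n}\to\mathcal S_n$. The price of continuity $\kappa$ of a norm is the infimum of the numbers $K$ for which some stabilizer satisfies*
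$$\|A-P(A)\|\le K\,\tau(A)\tag{1}$$
*for all $A\ge0$. The number $\kappa_{\rm far}$ is defined in the same way, with (1) required only when $\tau(A)\ge1$.*

All norms are normalized so that the matrix units have norm one. Clearly, $1\le\kappa_{\rm far}\le\kappa$. The numerical examples in [13] all have $\tau(A)\ge1$.

Our results are listed below. Here $1/p+1/q=1$, and
$$\Phi(n)=\exp\big(c\sqrt{\ln n\,\ln\ln n}\,\big)=n^{o(1)}$$
with an absolute constant $c$.

| Norm | Price of continuity |
|---|---|
| operator $\ell_1$ and $\ell_\infty$ | $\kappa=1$, not attained for $n\ge3$ |
| Frobenius | $\kappa=\kappa_{\rm far}=\sqrt n$ |
| entrywise $\ell_p$; Schatten with $1\le p\le2$ | $\kappa=\kappa_{\rm far}=n^{1/p}$ |
| operator $\ell_p$, $1<p<\infty$, $n\ge16$ | $(\log_4n-2)^{1/(p+q)}\le\kappa_{\rm far}\le2\Phi(n)$ |
| unitarily invariant, $n\ge3$ | $\Vert I_n\Vert\le\kappa_{\rm far}\le2\Phi(n)\Vert I_n\Vert$ |

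Thus, among the operator $\ell_p$-norms, only the two treated in [13] have a price bounded in $n$. We do not know whether the upper bounds in the last two lines also hold for $\kappa$.

**Motivation.** Continuity is needed when $A$ comes from noisy data, when it varies with a parameter, or when stabilization is one step of a learning procedure, as in [18]. It also holds automatically for any method that performs a fixed number of continuous operations. Our lower bounds therefore apply to all such methods, whatever their cost.

Work on the closest stable matrix has concentrated on a single given $A$; see the survey [14]. For non-negative matrices, global methods in polyhedral norms are developed in [4, 13]. In the Frobenius norm there can be exponentially many local minima [5], and the problem is related to maximal acyclic subgraphs [3].

In approximation theory, maps satisfying (1) are known as continuous multiplicative selections [2, 7, 17]. That theory characterizes the sets for which $K$ can be arbitrarily close to one. Topological obstructions to convex reformulations of control problems are studied in [10]. The Lipschitz graph algorithms of [8] concern the output distribution of a randomized method, which is a different requirement. We are not aware of earlier estimates of $\kappa$ for stable matrices, apart from those that follow from the max-norm formula by equivalence of norms.

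**Contents.** Section 2 treats the $\ell_\infty$- and $\ell_1$-norms, where one convex program gives an almost optimal stabilizer. In Section 3 we show that the same program, with Euclidean distances between rows, is almost optimal in the Frobenius norm. Section 4 is the main technical part. It proves the lower bound for operator $\ell_p$-norms by a fixed point argument on the Boolean cube, and the upper bound by means of random orderings of the indices. In Section 5 we drop non-negativity.

**Notation.** We put $\Omega=\{1,\dots,n\}$ and $a_+=\max\{a,0\}$. The vector of ones is $e$, the matrix units are $E_{ij}=e_ie_j^T$, and $Z^{(i)}$ is the $i$th row of $Z$. We write $|x|_p$ for the vector $\ell_p$-norm, $\|Z\|_p$ for the induced operator norm, and $\circ$ for the entrywise product. The simplex of probability vectors in $\mathbb R^k$ is $\Delta_k$.

The graph of a matrix $X\ge0$ has an arc $(i,j)$ of weight $X_{ij}$ whenever $X_{ij}>0$. If this graph is acyclic, then $X$ is nilpotent. The product of the weights along a cycle of length $m$ is at most $\rho(X)^m$. Therefore
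$$X\in\mathcal S_n\ \Longrightarrow\ \text{every cycle, including every loop, has an entry }X_{ij}\le1.\tag{2}$$

## 2 Problem in the $\ell_\infty$- and $\ell_1$-norms

A *row norm* is a norm of the form $\|Z\|=\max_i|Z^{(i)}|$, where $|\cdot|$ is a norm on $\mathbb R^n$. The max-norm and the operator $\ell_\infty$-norm are row norms. By transposition, the results of this section apply to column norms, in particular to the operator $\ell_1$-norm.

### 2.1 Closest stable matrix

**Example 1.** *For $n\ge3$, no stabilizer satisfies (1) with $K=1$ in the $\ell_\infty$-norm.* Consider
$$A=\begin{pmatrix}2&0&0\\0&2&0\\1&1&0\end{pmatrix},\qquad X_\varepsilon=\begin{pmatrix}1&0&\varepsilon\\0&1&0\\0&1&0\end{pmatrix},\qquad\varepsilon>0,$$
padded with zeros if $n>3$. The matrix $X_\varepsilon$ is stable and lies at distance one from $A+\varepsilon E_{13}$. This is optimal, since every stable $X\ge0$ has $X_{11}\le1$.

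For the same reason, the first row of every closest stable matrix $X$ is $(1,0,\varepsilon)$. Then $X_{31}=0$, since otherwise the principal submatrix on $\{1,3\}$ would have spectral radius greater than one. Hence the third row of $X$ is $(0,1,0)$.

By symmetry, every closest stable matrix for $A+\varepsilon E_{23}$ has third row $(1,0,0)$. So every exact solution is discontinuous at $A$. □

### 2.2 Almost closest stable matrix

An arbitrarily small relative error removes the jumps. We combine the product structure of the balls, which is the key observation of [13], with a standard change of variables for positive systems [1].

Fix $\varepsilon>0$. For $A\in\mathcal S_n$ put $P_\varepsilon(A)=A$. For any other $A\ge0$, let $(w,Y)\in\mathbb R^n\times\mathbb R^{n\times n}$ be the point of least Euclidean norm in the closed convex set
$$Y\ge0,\qquad w\ge e+Y^Te,\qquad |Y^{(i)}-w_iA^{(i)}|\le(1+\varepsilon)\tau(A)\,w_i\quad(i\in\Omega),\tag{3}$$
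and put $P_\varepsilon(A)=\operatorname{diag}(w)^{-1}Y$.

**Theorem 1.** *For every row norm, $P_\varepsilon$ is a stabilizer satisfying (1) with $K=1+\varepsilon$. Hence $\kappa=1$.*

**Proof:** Let $A\notin\mathcal S_n$. Multiplying a closest stable matrix by a number slightly less than one, we get $\bar X\ge0$ with $\rho(\bar X)<1$ and $\|A-\bar X\|<(1+\varepsilon)\tau(A)$. Put $\bar w=(I_n-\bar X^T)^{-1}e\ge e$. The point $\bar z=(\bar w,\operatorname{diag}(\bar w)\bar X)$ satisfies (3), with strict inequality in all constraints that depend on $A$. In particular, $X=P_\varepsilon(A)$ is well defined.

By (3), we have $X\ge0$, $\|A-X\|\le(1+\varepsilon)\tau(A)$, and $X^Tw=Y^Te<w$ with $w>0$. Thus $\rho(X)<1$.

Let $A_k\to A$, and let $z_k$ and $z$ be the corresponding points of least norm. The function $\tau$ is continuous. So for each $s\in(0,1]$, the point $(1-s)z+s\bar z$ is feasible for $A_k$ when $k$ is large. Hence $\limsup|z_k|_2\le|z|_2$. Every limit point of $z_k$ is feasible for $A$, and so equals $z$ by uniqueness. This proves continuity outside $\mathcal S_n$. At points of $\mathcal S_n$, continuity follows from (1). □

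## 3 Problem in the Frobenius and Schatten norms

Call a norm *symmetric* if it is invariant under permutations and sign changes of rows, and also of columns. Entrywise $\ell_p$-norms and unitarily invariant norms are symmetric.

The diagonal part of $Z$ is the average of the matrices $\Sigma Z\Sigma$ over all diagonal sign matrices $\Sigma$. On diagonal matrices, a symmetric norm is monotone in the moduli of the entries. After permuting rows and columns, these two facts give
$$\|Z\|\ge\max_{i,j}|Z_{ij}|,\qquad\|Z\|\ge\|I_n\|\min_i|Z_{i,i+1}|,\tag{4}$$
with indices taken modulo $n$.

We use the Knaster–Kuratowski–Mazurkiewicz lemma [6]: if $C_1,\dots,C_n\subset\Delta_n$ are closed and each $t\in\Delta_n$ lies in some $C_i$ with $t_i>0$, then these sets have a common point.

**Proposition 1.** *For every symmetric norm, $\kappa_{\rm far}\ge\|I_n\|$.*

**Proof:** Let a stabilizer $P$ satisfy (1) whenever $\tau(A)\ge1$. Fix $M\ge2$. For $t\in\Delta_n$ consider the weighted cycle
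$$A(t)=\sum_ia_i(t)E_{i,i+1},\qquad a_i(t)=M+KM\Big(1-\frac{t_i}{\max_jt_j}\Big).$$
Its smallest weight is $M$, and deleting that arc gives $\tau(A(t))\le M$. By (2) and (4), $\tau(A(t))\ge M-1\ge1$. Hence $X(t)=P(A(t))$ satisfies $\|A(t)-X(t)\|\le KM$.

By (2), the closed sets $C_i=\{t:X_{i,i+1}(t)\le1\}$ cover $\Delta_n$. If $t_i=0$, then $X_{i,i+1}(t)\ge a_i(t)-KM=M$, so $t\notin C_i$. The lemma therefore gives a point $t$ that lies in all the $C_i$. At this point, (4) yields $KM\ge(M-1)\|I_n\|$. It remains to let $M\to\infty$. □

In other words, cutting one arc stabilizes the cycle, but for some weights a continuous rule has to cut all $n$ arcs.

**Theorem 2.** *For the entrywise $\ell_p$-norm with $1\le p<\infty$, and for the Schatten $p$-norm with $1\le p\le2$, we have $\kappa=\kappa_{\rm far}=n^{1/p}$. In particular, the price of continuity in the Frobenius norm is $\sqrt n$.*

**Proof:** The lower bound is Proposition 1. For the entrywise norm, put $N(Z)=\max_i|Z^{(i)}|_p$. For the Schatten norm, put $N(Z)=\max_i|Z^{(i)}|_2$, and recall that $\|Z\|\le n^{1/p-1/2}\|Z\|_F$. In both cases,
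$$N(Z)\le\|Z\|\le n^{1/p}N(Z).$$
Hence the stabilizer $P_\varepsilon$ of the row norm $N$ satisfies (1) with $K=(1+\varepsilon)n^{1/p}$. □

## 4 Problem in the operator $\ell_p$-norms

In this section $1<p<\infty$ and $\|\cdot\|=\|\cdot\|_p$. This norm is monotone on non-negative matrices and does not increase when we pass to a submatrix. It is at least the $\ell_q$-norm of every row and the $\ell_p$-norm of every column.

Comparison with row and column norms, as in Theorem 2, gives $\kappa\le n^{1/\max\{p,q\}}$. Proposition 1 gives nothing, because $\|I_n\|=1$.

### 4.1 Lower bound

We replace the cycle by a graph that can be made acyclic by deleting any one of $k$ matchings. The combinatorial step adapts the familiar argument that a monotone Boolean function of small sensitivity has small certificates [12].

**Theorem 3.** *If $k\ge1$ and $n\ge4^{k+1}$, then $\kappa_{\rm far}\ge k^{1/(p+q)}$.*

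**Proof:** Let a stabilizer $P$ satisfy (1) whenever $\tau(A)\ge1$. Fix $M\ge3$, and put $N=2^k$ and $\lambda=KM/(M-2)$.

*1. The matrices.* The vertices are the pairs $(x,s)$ with $x\subset[k]=\{1,\dots,k\}$ and $0\le s\le2N$. There are at most $4^{k+1}$ of them, and the remaining indices are isolated. For $t\in\Delta_k$, the matrix $A(t)$ has two kinds of arcs.

- The *fixed arcs* have weight $(K+1)M$. They are $(x,s)\to(y,s+1)$ for all $x\subseteq y$, and the return arc $(\varnothing,2N)\to([k],0)$.
- The *arcs of direction $i$* are $(x,s)\to(x\setminus\{i\},s+1)$ for $i\in x$. They have weight
$$a_i(t)=M+KM\min\{1,\,M(t_i-1/k)_+\}.$$

Every cycle uses the return arc, and hence an arc of each direction. The arcs of direction $i$ form $a_i(t)$ times a partial permutation matrix, and $\min_ia_i(t)=M$. Thus $\tau(A(t))\le M$. Since the graph has a cycle, (2) gives $\tau(A(t))\ge M-1$. So $X(t)=P(A(t))$ satisfies $\|A(t)-X(t)\|\le KM$.

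For $\theta\in[1,2]$, let $G_\theta(t)$ consist of those arcs of $A(t)$ on which $X(t)>\theta$. Call the other arcs of $A(t)$ *missing*. By (2), $G_\theta(t)$ is acyclic. No arc of weight $(K+1)M$ is missing. On a missing arc, the entry of $A(t)-X(t)$ is at least $M-2$. By the row and column estimates for the norm,
$$\text{each vertex has at most }\lambda^q\text{ missing outgoing and }\lambda^p\text{ missing incoming arcs.}\tag{5}$$

*2. Two small sets of directions.* Let $G$ be any acyclic subgraph that contains the fixed arcs and satisfies (5). Let $\mathcal F_s(G)$ be the family of sets $x$ such that $(x,s)$ is reachable from $([k],0)$ in $G$. The family $\mathcal F_{s+1}$ contains all members of $\mathcal F_s$ and all their supersets. Each $\mathcal F_s$ contains $[k]$. None contains $\varnothing$, since $G$ is acyclic.

This chain of families has fewer than $N$ strict inclusions. Hence $\mathcal F_s=\mathcal F_{s+1}$ for some $s<N$, and also for some $s$ with $N\le s<2N$.

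For the first value of $s$, take a minimal set $x\in\mathcal F_s$. For each $i\in x$, the arc of direction $i$ leaving $(x,s)$ is missing. Therefore
$$\mathcal F_N(G)\text{ contains a set of size at most }\lambda^q.\tag{6}$$

For the second value of $s$, take a maximal set $y\notin\mathcal F_s$, and put $J(G)=[k]\setminus y$. We make this choice once for each $G$. For every $i\in J(G)$, the arc $(y\cup\{i\},s)\to(y,s+1)$ is missing. So $1\le|J(G)|\le\lambda^p$. Moreover,
$$J(G)\text{ meets every member of }\mathcal F_N(G).\tag{7}$$
Indeed, a member disjoint from $J(G)$ would be a subset of $y$ lying in $\mathcal F_s$. This would give $y\in\mathcal F_{s+1}=\mathcal F_s$.

*3. A fixed point.* Let $u(G)\in\Delta_k$ be the uniform distribution on $J(G)$, and put
$$\varphi(t)=\int_1^2u(G_\theta(t))\,d\theta\ \in\Delta_k.$$
The graphs $G_\theta(t)$ and $G_\theta(t')$ coincide unless $\theta$ lies between two corresponding entries of $X(t)$ and $X(t')$. Hence $\varphi$ is continuous. By Brouwer's theorem, it has a fixed point $t$.

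If $t_i\ge1/k+1/M$, then $a_i(t)=(K+1)M$, and no arc of direction $i$ is missing. This gives $t_i=\varphi_i(t)=0$, a contradiction. So $t_i<1/k+1/M$ for all $i$.

On the other hand, let $x$ be the set given by (6) for $G_2(t)$. Since $G_2(t)\subseteq G_\theta(t)$, we have $x\in\mathcal F_N(G_\theta(t))$ for all $\theta\in[1,2]$. By (7),
$$\lambda^{-p}\le\sum_{i\in x}\varphi_i(t)=\sum_{i\in x}t_i\le\lambda^q\Big(\frac1k+\frac1M\Big).$$
Letting $M\to\infty$, we obtain $K^{p+q}\ge k$. □

### 4.2 Auxiliary inequalities

For the upper bound, we shall delete arcs continuously until no cycle is left. From now on $n\ge3$, and
$$h=\lceil4\log_2n\rceil+1,\qquad r=2h^2.$$
For $F\subset\Omega\times\Omega$, the matrix $Z[F]$ is obtained from $Z$ by setting the entries outside $F$ to zero. For a linear ordering $\pi$ of $\Omega$, the set of *backward pairs* is $B(\pi)=\{(i,j):j\text{ strictly precedes }i\}$.

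**Lemma 1.** *Let finitely many matrices $Z_\alpha$ be supported on sets $T_\alpha\times T_\alpha$, with $\|Z_\alpha\|\le D$. Let numbers $\omega_\alpha\ge0$ satisfy $\sum_{\alpha:\,v\in T_\alpha}\omega_\alpha\le m$ for all $v\in\Omega$. Then $\|\sum_\alpha\omega_\alpha Z_\alpha\|\le mD$.*

**Proof:** For vectors $a,b$, denote their restrictions to $T_\alpha$ by $a_\alpha,b_\alpha$. By Hölder's inequality,
$$\sum_\alpha\omega_\alpha\langle a,Z_\alpha b\rangle\le D\Big(\sum_\alpha\omega_\alpha|a_\alpha|_q^q\Big)^{1/q}\Big(\sum_\alpha\omega_\alpha|b_\alpha|_p^p\Big)^{1/p}\le mD\,|a|_q|b|_p.\qquad\square$$

The next lemma combines the Schur test with the classical logarithmic bound for triangular truncation [9].

**Lemma 2.** *For every $A\ge0$ there is an ordering $\pi$ with $\|A[B(\pi)]\|\le h(\tau(A)+1)$.*

**Proof:** Let $X$ be a closest stable matrix. The positive vectors $v=(2I_n-X)^{-1}e$ and $w=(2I_n-X^T)^{-1}e$ satisfy $Xv\le2v$ and $X^Tw\le2w$. Put $\delta_i=w_i^{1/p}v_i^{-1/q}$ and
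$$Y_{ij}=\frac{\delta_i}{\delta_j}X_{ij}=\Big(\frac{X_{ij}v_j}{v_i}\Big)^{1/q}\Big(\frac{w_iX_{ij}}{w_j}\Big)^{1/p}.$$
Hölder's inequality gives $\sum_{i,j}a_iY_{ij}b_j\le2|a|_q|b|_p$, so $\|Y\|\le2$. Let $\pi$ list the indices in non-decreasing order of $\delta_i$. Then $0\le X[B(\pi)]\le Y$.

Halving the ordered set repeatedly, we split $B(\pi)$ into $\lceil\log_2n\rceil$ layers. Each layer consists of rectangles lying in disjoint diagonal blocks. By Lemma 1, the part of $A-X$ in one layer has norm at most $\tau(A)$. Thus $\|A[B(\pi)]\|\le\lceil\log_2n\rceil\tau(A)+2$. □

We also need the exponential shifts of Miller, Peng, Vladu and Xu [11].

**Lemma 3.** *Given at most $n^2$ vectors in $\mathbb R^m$, where $m\le n$, there is $\xi\in[0,h^2)^m$ with the following property. For each given vector $a$, at most $h$ coordinates of $a+\xi$ are within $h$ of the largest coordinate.*

**Proof:** Take independent $\xi_i\ge0$ with $\Pr(\xi_i\ge s)=2^{-s/h}$. Then $\Pr(\xi_i\ge h^2)=2^{-h}$.

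Fix $a$; we may assume $m>h$. Condition on the set of positions of the $h$ largest coordinates of $a+\xi$, and on the values of all the others. Let $b$ be the largest of these other values. The $h$ leading coordinates are now independent, each conditioned to exceed $b$. By lack of memory, each exceeds $b+h$ with probability at least $1/2$. The property fails for $a$ only if none does, which has probability at most $2^{-h}$. It remains to note that $(n^2+n)2^{-h}<1$. □

Finally, we use a weak form of Seymour's theorem [16]. A fractional cycle packing assigns non-negative weights to the directed cycles of a digraph, with total weight at most one through each vertex. The theorem states that if $k\ge1$ and every such packing has total weight at most $k$, then some set of $O(k\log^2(2k))$ vertices meets all directed cycles.

**Lemma 4.** *Let $0<\beta\le1$, and let every cycle of a digraph $H$ on $\Omega$ have length at least $1/\beta$. Then there is a random set $T$, always meeting all cycles of $H$, such that $\Pr(v\in T)\le c_0h^2\beta$ for every $v$. Here $c_0$ is an absolute constant.*

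**Proof:** We may assume that $H$ has a cycle, so $\beta n\ge1$. Given $\omega\in\Delta_n$, replace each vertex $v$ by $1+\lfloor n\omega_v\rfloor$ copies, which inherit its arcs. The new digraph has at most $2n$ vertices and no cycle shorter than $1/\beta$. So its fractional packings have weight at most $2\beta n$, and some $O(h^2\beta n)$ vertices meet all its cycles.

Let $T$ consist of those $v$ all of whose copies are among these vertices. Then $T$ meets all cycles of $H$, and $\sum_{v\in T}\omega_v=O(h^2\beta)$. Since $\omega$ was arbitrary, the minimax theorem completes the proof. □

### 4.3 Random orderings

Unlike orderings, probability distributions on orderings can be interpolated continuously. For such a distribution $\mu$, define the matrix $d_\mu$ by
$$d_\mu(i,j)=\Pr_{\pi\sim\mu}\big((i,j)\in B(\pi)\big).$$
Then $R\circ d_\mu$ is the expectation of $R[B(\pi)]$. Every cycle other than a loop contains a backward pair of every ordering. Hence
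$$\text{the sum of }d_\mu\text{ along such a cycle is at least one.}\tag{8}$$

**Definition 2.** *Let $R\ge0$ have zero diagonal, and let $D,\eta>0$. We call $\mu$ a $(D,\eta)$-distribution for $R$ if $\|R[B(\pi)]\|\le D$ for all $\pi$ in its support, and $d_\mu\le\eta$ on all arcs of $R$.*

We first show that two sets that can be separated pair by pair can also be separated as a whole, at a polylogarithmic cost. For $S\subset\Omega$, put $\partial S=\{(v,v'):v\notin S,\ v'\in S\}$.

**Lemma 5.** *Let $\mu$ be a $(D,\eta)$-distribution for $R$, and let $U^-,U^+\subset\Omega$. Suppose that for all $x\in U^-$ and $y\in U^+$, the index $x$ strictly precedes $y$ with probability at least $r\eta$. Then there is a set $S\supseteq U^-$, disjoint from $U^+$, such that $\|R[\partial S]\|\le2h^4D$.*

**Proof:** We may assume that both sets are non-empty. For each pair $(x,y)\in U^-\times U^+$, draw $r$ independent orderings from $\mu$, conditioned on $x$ preceding $y$. Let $S^i_{xy}$ consist of $x$ and its predecessors in the $i$th ordering. The pairs in $\partial S^i_{xy}$ are backward in that ordering. So $\|R[\partial S^i_{xy}]\|\le D$, and a given arc of $R$ lies in $\partial S^i_{xy}$ with probability at most $1/r$.

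The probability that this happens for more than $h$ values of $i$ is at most
$$\binom r{h+1}r^{-h-1}\le\frac1{(h+1)!}\le2^{-h}<n^{-4}.$$
We can therefore fix the samples so that it happens for no arc and no pair $(x,y)$. Let $f_{xy}(v)$ be the number of $i$ with $v\in S^i_{xy}$. Then
$$f_{xy}(x)=r,\qquad f_{xy}(y)=0,\qquad f_{xy}(v')-f_{xy}(v)\le h\ \text{ on every arc }(v,v').\tag{9}$$

Define
$$g_x(v)=\min_{y\in U^+}\big(f_{xy}(v)-\zeta_y\big),\qquad g(v)=\max_{x\in U^-}\big(g_x(v)+\xi_x\big).$$
Here $\zeta$ is given by Lemma 3 for the vectors $(-f_{xy}(v))_y$, indexed by $(x,v)$. After that, $\xi$ is given by Lemma 3 for the vectors $(g_x(v))_x$, indexed by $v$. By (9), $g>r-h^2=h^2$ on $U^-$, and $g<h^2$ on $U^+$. We take $S=\{v:g(v)\ge h^2\}$.

Call a pair $(x,y)$ *active* at $v$ if
$$g_x(v)+\xi_x\ge g(v)-h\qquad\text{and}\qquad f_{xy}(v)-\zeta_y\le g_x(v)+h.$$
By the choice of $\xi$ and $\zeta$, at most $h^2$ pairs are active at each vertex.

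Let $(v,v')\in\partial S$ be an arc of $R$. Choose $x$ attaining the maximum in $g(v')$, and then $y$ attaining the minimum in $g_x(v)$. We have
$$f_{xy}(v)-\zeta_y+\xi_x=g_x(v)+\xi_x\le g(v)<g(v')=g_x(v')+\xi_x\le f_{xy}(v')-\zeta_y+\xi_x.$$
By (9), the two ends of this chain differ by at most $h$. Hence $(x,y)$ is active at both $v$ and $v'$. Also $f_{xy}(v)<f_{xy}(v')$, so the arc lies in some $\partial S^i_{xy}$.

Let $Z_{xy}$ be the restriction of $\sum_iR[\partial S^i_{xy}]$ to the rows and columns at which $(x,y)$ is active. We have proved that $R[\partial S]\le\sum_{x,y}Z_{xy}$. Since $\|Z_{xy}\|\le rD$, Lemma 1 gives $\|R[\partial S]\|\le h^2rD$. □

A $(D,\eta)$-distribution uses each arc rarely, but it may use some arc at a given vertex every time. The next step passes to a distribution that touches each vertex rarely. This makes the expected backward matrix small.

**Proposition 2.** *There is a number $L\ge2$, depending only on $n$, with $L=O(h^9)$ and the following property. If $R$ has a $(D,\eta)$-distribution, then there is a distribution $\nu$ on orderings such that*
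$$\|R[B(\sigma)]\|<LD\ \text{ for all }\sigma\in\operatorname{supp}\nu,\qquad\|R\circ d_\nu\|<LD\eta.\tag{10}$$

**Proof:** Let $\mu$ be the given distribution, and put $\beta=(r+2)\eta$. If $\beta>1$, then $\nu=\mu$ works for any $L\ge r+2$. So let $\beta\le1$.

Let $H$ be the digraph of all pairs $(x,y)$ with $x\ne y$ and $d_\mu(x,y)<\beta$. It contains the graph of $R$. By (8), its cycles are longer than $1/\beta$. We claim that for every set $T$ meeting all cycles of $H$, there is an ordering $\sigma_T$ such that
$$R[B(\sigma_T)]\text{ is supported on }T\times T,\qquad\|R[B(\sigma_T)]\|\le2h^5D.\tag{11}$$
Given the claim, let $\nu$ be the distribution of $\sigma_T$ for the random set $T$ of Lemma 4. Lemma 1 yields $\|R\circ d_\nu\|\le2h^5D\cdot c_0h^2\beta$, and (10) follows.

To prove the claim, choose a linear order $<$ on $W=\Omega\setminus T$ in which all arcs of $H$ inside $W$ go forward. If $w'<w''$, then $(w'',w')$ is not an arc of $H$. Thus
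$$\Pr_\mu(w'\text{ precedes }w'')\ge\beta.\tag{12}$$

We construct $\sigma_T$ by splitting blocks, starting from the block $\Omega$. Let $Q$ be a block that meets $W$, and let $w$ be a median of $Q\cap W$. Define two subsets of $Q\cap T$:

- $U^-$ consists of the vertices $x$ for which $R$ has an arc $(x,w')$ with $w'\in W$, $w'\le w$;
- $U^+$ consists of the vertices $y$ for which $R$ has an arc $(w'',y)$ with $w''\in W$, $w''\ge w$.

Under $\mu$, each of the arcs $(x,w')$ and $(w'',y)$ is backward with probability at most $\eta$. Moreover, either $w'=w''$ or (12) holds. So $x$ strictly precedes $y$ with probability at least $\beta-2\eta=r\eta$. Take the set $S$ given by Lemma 5, and put
$$Q^-=(Q\cap T\cap S)\cup\{w'\in Q\cap W:w'<w\},\qquad Q^+=Q\setminus(Q^-\cup\{w\}).$$
We place $Q^-$ first, then $w$, then $Q^+$, and continue inside $Q^-$ and $Q^+$.

An arc $(a,b)$ made backward by this split has $a\in Q^+\cup\{w\}$ and $b\in Q^-\cup\{w\}$. Its ends cannot both lie in $W$, since arcs inside $W$ go forward. If $a\in T$ and $b\in W$, then $a\in U^-\subseteq Q^-$, which is impossible. If $a\in W$ and $b\in T$, then $b\in U^+\subseteq Q^+$, which is also impossible. Hence $a,b\in Q\cap T$ and $(a,b)\in\partial S$. So these arcs form a matrix of norm at most $2h^4D$.

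The blocks at one level of the recursion are disjoint. By Lemma 1, the whole level contributes norm at most $2h^4D$. There are at most $\log_2n+1\le h-1$ levels.

Finally, we order all blocks that do not meet $W$ according to one fixed $\pi\in\operatorname{supp}\mu$. These blocks are disjoint subsets of $T$, and together they contribute at most $D$. This proves (11). □

### 4.4 Upper bound

**Theorem 4.** *For all $n\ge3$ and $1<p<\infty$ there is a stabilizer $P$ such that, for every $A\ge0$, the matrix $P(A)$ is nilpotent, $P(A)\le A$, and*
$$\|A-P(A)\|_p\le\Phi(n)\,(\tau(A)+1).$$
*In particular, $\kappa_{\rm far}\le2\Phi(n)$.*

**Proof:** Put
$$m=\Big\lceil\sqrt{\ln n/\ln L}\,\Big\rceil,\qquad C=n^{1/m},\qquad\eta_j=C^{-j},\qquad D_j(A)=L^jh\,(\tau(A)+1).$$
We construct continuous matrix functions $R_0(A)\ge\dots\ge R_m(A)\ge0$ such that each $R_j(A)$ has a $(D_j(A),\eta_j)$-distribution.

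Let $R_0(A)$ be $A$ with its diagonal removed. By (2), $\|A-R_0(A)\|\le\tau(A)+1$. Lemma 2 provides a $(D_0(A),1)$-distribution, concentrated on one ordering.

Suppose $R_j$ is constructed. For each $A$, Proposition 2 gives a distribution $\nu$ with
$$\|R_j(A)[B(\sigma)]\|<D_{j+1}(A)\ \ (\sigma\in\operatorname{supp}\nu),\qquad\|R_j(A)\circ d_\nu\|<D_{j+1}(A)\,\eta_j.\tag{13}$$
For a fixed $\nu$, these conditions hold on a relatively open set of matrices $A$. For a fixed $A$, they hold on a convex set of distributions $\nu$. A partition of unity therefore gives a continuous map $A\mapsto\nu(A)$ satisfying (13) everywhere. Define, entrywise,
$$R_{j+1}(A)=R_j(A)\circ\big(1-d_{\nu(A)}/\eta_{j+1}\big)_+.$$
This function is continuous. On every arc of $R_{j+1}(A)$ we have $d_{\nu(A)}<\eta_{j+1}$. Hence $\nu(A)$ is a $(D_{j+1}(A),\eta_{j+1})$-distribution for $R_{j+1}(A)$. Furthermore,
$$\|R_j(A)-R_{j+1}(A)\|\le\eta_{j+1}^{-1}\,\|R_j(A)\circ d_{\nu(A)}\|\le C\,D_{j+1}(A).$$

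After the last step, $d_{\nu(A)}<\eta_m=1/n$ on all remaining arcs. By (8), the graph of $P(A)=R_m(A)$ has no cycle. Summing the errors, we get
$$\|A-P(A)\|\le3hCL^m(\tau(A)+1)\le3hL\,e^{2\sqrt{\ln n\,\ln L}}\,(\tau(A)+1).$$
Since $\ln L=O(\ln\ln n)$, the theorem follows. □

**Remark 1.** Theorem 4 is an existence result. We do not claim that this stabilizer can be computed efficiently.

**Corollary 1.** *For $n\ge3$ and every normalized unitarily invariant norm,*
$$\|I_n\|\le\kappa_{\rm far}\le2\Phi(n)\|I_n\|.$$
*In particular, $\kappa_{\rm far}=n^{1/p+o(1)}$ for the Schatten $p$-norm with any $1\le p\le\infty$.*

**Proof:** The lower bound is Proposition 1. Such a norm satisfies $\|Z\|_2\le\|Z\|\le\|I_n\|\,\|Z\|_2$. Hence the stabilizer of Theorem 4 for the spectral norm has error at most $\|I_n\|\Phi(n)(\tau(A)+1)$ in the given norm. □

## 5 Problem without non-negativity

By Theorem 1 and equivalence of norms, $\kappa$ is finite for every norm. This fails for the classical problem [14, 15], in which the signs of the entries are free.

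**Theorem 5.** *Let $n\ge3$, let $\mathbb F=\mathbb R$ or $\mathbb C$, and let $\mathcal S=\{X\in\mathbb F^{n\times n}:\rho(X)\le1\}$. Fix any norm, any $K<\infty$, and any neighbourhood $\mathcal U$ of $I_n$ in $\mathbb F^{n\times n}$. Then no continuous map $P:\mathcal U\to\mathcal S$ satisfies $\|A-P(A)\|\le K\operatorname{dist}(A,\mathcal S)$ for all $A\in\mathcal U$.*

**Proof:** Suppose that $P$ exists. By changing $K$, we may assume that the norm is spectral. For $0<\varepsilon<1$ and $z\in\mathbb F$ with $|z|\le1$, put
$$Y_0(z)=E_{33}-E_{11}+zE_{23},\qquad V(z)=Y_0(z)+\varepsilon^{-2}E_{12}.$$
Choose $z'\in\mathbb F$ with $|z'|\ge\varepsilon$ and $|z'-z|\le\varepsilon$. The matrix
$$N=\begin{pmatrix}-1&\varepsilon^{-2}&0\\-\varepsilon^2&0&z'\\-\varepsilon^2/z'&0&1\end{pmatrix}$$
has characteristic polynomial $(\lambda^3-\lambda)+(\lambda-1)+1=\lambda^3$. Padded with zeros, it satisfies $\|V(z)-N\|\le3\varepsilon$.

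Take $\delta>0$ so small that $A(z)=I_n+\delta V(z)$ lies in $\mathcal U$ for all $|z|\le1$. Since $I_n+\delta N\in\mathcal S$, we can write
$$P(A(z))=I_n+\delta\big(Y(z)+\varepsilon^{-2}E_{12}\big),\qquad\|Y(z)-Y_0(z)\|\le3K\varepsilon,$$
where $Y(z)$ is continuous.

The only eigenvalue of $Y_0(z)$ in the disc $|\lambda-1|\le1/2$ is the simple eigenvalue $1$. Its spectral projection maps $e_3$ to $e_3+ze_2$. The compact family $Y_0(z)$ does not depend on $\varepsilon$. So for small $\varepsilon$, each $Y(z)$ has exactly one eigenvalue $\lambda(z)$ in this disc, and it is simple. Applying its spectral projection to $e_3$, we get an eigenvector $v(z)\in\mathbb F^n$, continuous in $z$, with $|v(z)-e_3-ze_2|_2<1$.

The map $z\mapsto z-v_2(z)$ takes $\{z\in\mathbb F:|z|\le1\}$ into itself. By Brouwer's theorem, $v_2(z)=0$ for some $z$. For this $z$ we have $E_{12}v(z)=0$, so $1+\delta\lambda(z)$ is an eigenvalue of $P(A(z))$. Its real part exceeds one, a contradiction. □

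**Remark 2.** With the summand $I_n$ omitted, the same proof gives the same conclusion for Hurwitz stability (all eigenvalues in the closed left half-plane), in every neighbourhood of the zero matrix.

## 6 Conclusion

In the norms of Nesterov and Protasov, continuous stabilization of a non-negative matrix costs an arbitrarily small relative error. In the Frobenius norm the price is $\sqrt n$, and no continuous method has a better worst-case ratio than the row-wise convex program (3) as $\varepsilon\to0$. In the spectral norm the price is unbounded, but it is subpolynomial for matrices with $\tau(A)\ge1$. Without non-negativity the price is infinite for $n\ge3$.

Two questions remain open for the operator $\ell_p$-norms with $1<p<\infty$. The first is whether $\kappa_{\rm far}$ is bounded by a power of $\log n$. The second is whether $\kappa$ is subpolynomial. Our construction destroys all cycles, which is too expensive for a matrix that is only slightly unstable, and for $\kappa$ we have only the upper bound $n^{1/\max\{p,q\}}$.

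## References

[1] M. Ait Rami and F. Tadeo, *Controller synthesis for positive linear systems with bounded controls*, IEEE Trans. Circuits Syst. II, 54 (2007), 151–155.

[2] A.R. Alimov, K.S. Ryutin, and I.G. Tsar'kov, *Existence, uniqueness, and stability of best and near-best approximations*, Russian Math. Surveys, 78 (2023), 399–442.

[3] A. Cvetković and V.Yu. Protasov, *Maximal acyclic subgraphs and closest stable matrices*, SIAM J. Matrix Anal. Appl., 41 (2020), 1167–1182.

[4] A. Cvetković and V.Yu. Protasov, *The greedy strategy for optimizing the Perron eigenvalue*, Math. Program., 193 (2022), 1–31.

[5] N. Guglielmi and V.Yu. Protasov, *On the closest stable/unstable nonnegative matrix and related stability radii*, SIAM J. Matrix Anal. Appl., 39 (2018), 1642–1669.

[6] B. Knaster, C. Kuratowski, and S. Mazurkiewicz, *Ein Beweis des Fixpunktsatzes für n-dimensionale Simplexe*, Fund. Math., 14 (1929), 132–137.

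[7] S.V. Konyagin, *Continuous generalized rational approximation operators*, Mat. Zametki, 44 (1988), no. 3, 404.

[8] S. Kumabe and Y. Yoshida, *Lipschitz continuous algorithms for covering problems*, arXiv:2307.08213.

[9] S. Kwapień and A. Pełczyński, *The main triangle projection in matrix spaces and its applications*, Studia Math., 34 (1970), 43–68.

[10] D. Lee, *When can a control problem be turned into an LMI? Algebraic and topological obstructions to convexification*, arXiv:2612.42821.

[11] G.L. Miller, R. Peng, A. Vladu, and S.C. Xu, *Improved parallel algorithms for spanners and hopsets*, Proc. SPAA (2015), 192–201.

[12] N. Nisan, *CREW PRAMs and decision trees*, SIAM J. Comput., 20 (1991), 999–1007.

[13] Yu. Nesterov and V.Yu. Protasov, *Computing closest stable nonnegative matrix*, SIAM J. Matrix Anal. Appl., 41 (2020), 1–28.

[14] V. Noferini and F. Poloni, *Matrix nearness problems revisited*, arXiv:2610.40313.

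[15] V. Noferini and F. Poloni, *Nearest Ω-stable matrix via Riemannian optimization*, Numer. Math., 148 (2021), 817–851.

[16] P.D. Seymour, *Packing directed circuits fractionally*, Combinatorica, 15 (1995), 281–288.

[17] I.G. Tsar'kov, *Continuous ε-selection*, Sb. Math., 207 (2016), 267–285.

[18] S. Vanegas, L. Lensu, and F. Ruiz, *A novel Schur decomposition-based weight projection method for stable state-space neural-network architectures*, arXiv:2605.14489.
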